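\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ph}{\widehat{\mathbb{P}}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\cunder}{\underline{c}}
\newcommand{\Vunder}{\underline{V}}
\newcommand{\VF}{\mathcal{V}}
\newcommand{\VFh}{\widehat{\mathcal{V}}}
\newcommand{\LT}{\mathcal{L}_T}
\newcommand{\SVF}{\mathrm{SVF}}
\newcommand{\ind}{\mathbf{1}}

\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{corollary}[assumption]{Corollary}
\newtheorem{proposition}[assumption]{Proposition}

\title{Sharp limits on the value of lognormal fixed-term securities in asset-liability management}
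\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much initial capital fixed-term securities can save in the asset-liability framework of \citet{Hav}, extended to several lognormal fixed-term assets whose risks need not be hedgeable. For investors with relative risk aversion at least $R>1$ and arbitrary constant floors on consumption and terminal wealth, we prove an explicit lower bound on the capital needed to reach a given expected utility. A power-utility example with one hedgeable asset attains the bound. If the illiquidity premia are at most $\delta$ and the tracking errors are at least $\tau>\sqrt{2\delta}$, then $n$ assets with maturity $T$ save a fraction $O(n\exp(-(\tau-\sqrt{2\delta})^2T/2))$ of the capital. We determine, up to a constant factor as $T\to\infty$, the least number of such assets that permits a given saving. For power utility of terminal wealth with risk aversion above one, we derive the exact long-horizon growth rate of the value of the assets. We also show that the optimal initial shares approach the maximizers of an explicit concave function.
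\end{abstract}

\section{Introduction}\label{sec:intro}

\textbf{Motivation.} An investor who locks capital up for $T$ years expects an illiquidity premium. A premium of $\delta$ per year means that the liquid market values the payoff at $e^{\delta T}$ times its purchase price. If the payoff can be hedged, only the requirement that liquid wealth stay non-negative prevents an arbitrage. The same requirement decides how much of the premium reaches the investor.

\citet{Hav} studies the investment-consumption problem with one hedgeable fixed-term asset and floors on consumption and terminal wealth. That paper measures the benefit of the asset by its subjective value (SVF), the extra capital that would compensate for its absence, and computes this number for power utilities. It also discusses extensions to several fixed-term assets and to unhedgeable risk, for which it anticipates a demanding numerical procedure. This raises the question of how far the benefit can be improved by other preferences, other hedging strategies, or more assets.

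\textbf{Goal.} For lognormal fixed-term assets and relative risk aversion (RRA) at least $R>1$, we answer three questions:
\begin{enumerate}
\item How much capital can any investor save?
\item Which part of the premium does a power-utility investor obtain over a long horizon, and with which initial allocation?
\item How many fixed-term assets are needed to obtain a prescribed part of the premium?
\end{enumerate}

\textbf{Literature overview.} We first discuss portfolio optimization (PO) with illiquid assets and then the origins of our techniques.

\textit{PO with illiquid assets.} The closest works are \citet{DS}, who introduce the fixed-term model and a generalized martingale approach, and \citet{Hav}, who combines it with the floors of \citet{LN}. \citet{CLZ} treat S-shaped utility. In this approach a utility function is fixed, and the illiquid position is found by maximizing a conditional value function. For unhedgeable claims, expansions in a small position are available; see \citet{Hen} and, for logarithmic utility, \citet{AKS}. Our positions are not small. \citet{BG} and \citet{JKO} study long horizons under transaction costs, where the illiquid holdings can still be rebalanced.

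\textit{Tests, duality and long horizons.} Statistical tests were used for partial hedging by \citet{FL99,FL00}, and lowered pricing kernels for borrowing constraints by \citet{HP}. H\"older's inequality and the measure induced by the optimal portfolio are central in the long-run analysis of \citet{GR}. One of our strategies uses the mixture idea of \citet{Cov}. The skewness of long-horizon returns and the resulting concentration of buy-and-hold portfolios are discussed by \citet{FH} and \citet{For}. Sums of exponentially many independent lognormal variables are the subject of the random energy model \citep{Der,BBM}, which underlies our example in Section \ref{sec:many}. These results on static sums do not cover an investor who also trades dynamically.

\textbf{Contribution.} To our knowledge, the following three results are new.

First, Proposition \ref{prop:bound} gives a lower bound on capital at every horizon. It covers all utility functions with RRA at least $R>1$ (under an integrability condition), all constant floors, and any number of correlated, possibly unhedgeable lognormal assets. It is attained in the one-asset market of \citet{Hav}, with power utility and zero floors, when the volatility of the asset is at least that of the Merton portfolio. The bound implies that a fixed set of assets becomes worthless exponentially fast if each premium is below half the squared tracking error.

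Second, Proposition \ref{prop:long} solves the long-horizon problem for power utility of terminal wealth with RRA above one, including the case of several unhedgeable assets. An explicit finite-dimensional concave program gives both the growth rate of SVF and the limit points of the optimal initial shares.

Third, Proposition \ref{prop:many} determines up to a constant factor the number of assets needed to lose less than $\varepsilon$ of the annual premium, when $\varepsilon$ is below half the squared tracking error. This number is exponential in $T$.

As a by-product, we correct the minimal capital stated in Lemma 3.5 of \citet{Hav}.

\textbf{Paper structure.} Section \ref{sec:model} sets up the model. Section \ref{sec:bound} derives the lower bound, Section \ref{sec:power} treats power utility, and Section \ref{sec:many} lets the number of assets grow. Section \ref{sec:num} evaluates the formulas, and Section \ref{sec:concl} summarizes. The proofs are in Appendices \ref{app:A}--\ref{app:C}.

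\section{Portfolio optimization framework}\label{sec:model}

Let $W$ be a $d$-dimensional Wiener process on the canonical space $(\Omega,\mathcal F,\Prob)$ with its augmented filtration $(\mathcal F(t))_{t\in[0,T]}$. The liquid market consists of a bank account with rate $r>0$ and $d_0\le d$ Black--Scholes assets that span the first $d_0$ components of $W$. We write $\Pi$ for the projection onto these coordinates and $\gamma=\Pi\gamma\neq0$ for the market price of risk. The pricing kernel is
\[
Z(t)=\exp\bigl(-(r+|\gamma|^2/2)t-\gamma\cdot W(t)\bigr).
\]

There are $n$ fixed-term assets. Each can be bought only at time $0$, at price $1$, and pays
\begin{equation}\label{eq:F}
F_j(T)=\exp\bigl((r+\sigma_j\cdot\gamma+\delta_j-|\sigma_j|^2/2)T+\sigma_j\cdot W(T)\bigr),\qquad \sigma_j\in\R^d,\quad\delta_j>0 .
\end{equation}
Since $\E[Z(T)F_j(T)]=e^{\delta_jT}$, we call $\delta_j$ the illiquidity premium. The asset is \textit{hedgeable} if $\Pi\sigma_j=\sigma_j$. The lognormal market of \citet{Hav} is the case $d=d_0=n=1$, $\sigma_1=\sigma_F$ and $\delta_1=\mu_F-r-\sigma_F\gamma$.

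An investor with capital $v$ buys $\psi_j\ge0$ units of asset $j$. She chooses a progressively measurable consumption rate $c$ and a progressively measurable vector $\pi=\Pi\pi$ of monetary risk exposures, with $\int_0^T(c+|\pi|^2)\,dt<\infty$ a.s. Both may depend on all components of $W$. Her liquid wealth satisfies
\[
dX(t)=(rX(t)-c(t))\,dt+\pi(t)\cdot(\gamma\,dt+dW(t)),\qquad X(0)=v-\sum_j\psi_j .
\]
Given floors $\cunder\ge0$ and $\Vunder\ge0$, the strategy is \textit{admissible} if
\[
X(t)\ge0\ \text{ and }\ c(t)\ge\cunder\ \text{ for all }t,\qquad V(T):=X(T)+\sum_j\psi_jF_j(T)\ge\Vunder .
\]
Then $ZX+\int Zc\,dt$ is a non-negative local martingale, so that
\begin{equation}\label{eq:budget}
\E\Bigl[\int_0^TZ(t)c(t)\,dt+Z(T)X(T)\Bigr]\le X(0).
\end{equation}
Conversely, a non-negative pair $(c,X(T))$ that is adapted to $\Pi W$ can be replicated with $X\ge0$ at the price given by the left-hand side of \eqref{eq:budget} \citep[Chapter 3]{KS}.

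The value function is
\[
\VF(v)=\sup\ \E\Bigl[\int_0^TU_1(t,c(t))\,dt+U_2(V(T))\Bigr],
\]
where the supremum is over admissible strategies. We write $\VFh(w)$ for the value with capital $w$ and no fixed-term assets. We also allow the utility of wealth (UoW) problem, in which $c\equiv0$ and all consumption terms are dropped.

\begin{assumption}\label{ass}
There is a constant $R>1$ such that the following holds.
\begin{enumerate}
\item[(a)] $U_1$ is measurable. Each of the functions $U=U_1(t,\cdot)$ and $U=U_2$ is continuously differentiable on $(0,\infty)$, and $x^RU'(x)$ is positive and non-increasing. We put $U(0)=U(0+)=-\infty$ and denote the inverse marginal utilities by $I_1(t,\cdot)$ and $I_2$.
\item[(b)] For the capital $w$ under consideration, there is $\lambda>0$ such that the plan
\begin{equation}\label{eq:bench}
\hat c(t)=\max\{\cunder,I_1(t,\lambda Z(t))\},\qquad H=\max\{\Vunder,I_2(\lambda Z(T))\}
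\end{equation}
has integrable utilities and $w=w_1+w_2$, where $w_1=\E[\int_0^TZ\hat c\,dt]$ and $w_2=\E[Z(T)H]$.
\end{enumerate}
\end{assumption}

For smooth utilities, (a) says that RRA is at least $R$. The plan \eqref{eq:bench} is that of \citet{LN}. By concavity and \eqref{eq:budget}, its expected utility is $\VFh(w)$. For power utilities, (b) holds whenever $w$ exceeds the price of the two floors. Throughout, we set
\[
k=R-1,\qquad q=1-1/R .
\]

Following \citet{Hav}, we define $\SVF=w/v-1$, where $\VF(v)=\VFh(w)$. Thus, a lower bound on $v/w$ is an upper bound on SVF.

The Merton portfolio of an investor with constant RRA $R'$ has volatility vector $\gamma/R'$. We define the \textit{tracking error} of asset $j$ as its distance from these portfolios over $R'\in[R,\infty]$:
\begin{equation}\label{eq:tau}
\tau_j=\min_{0\le a\le1/R}|\sigma_j-a\gamma| .
\end{equation}
In one dimension, with $\gamma>0$ and $\sigma_F\ge0$, it equals $(\sigma_F-\gamma/R)^+$.

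\section{Methodology for bounding the required capital}\label{sec:bound}

We proceed in two steps. We first show that every way of lowering the terminal pricing kernel that removes the premia gives a lower bound on capital. We then find one choice that works for all investors at once.

\subsection{Reduction to a testing problem}

A \textit{test} is an $\mathcal F(T)$-measurable $\varphi\in[0,1]$ with $\E[\varphi Z(T)F_j(T)]\le1$ for all $j$. Since $X(T)\ge0$, inequality \eqref{eq:budget} shows that every admissible strategy satisfies
\begin{equation}\label{eq:testbudget}
\E\Bigl[\int_0^TZ(t)c(t)\,dt+\varphi Z(T)V(T)\Bigr]\le v .
\end{equation}
Let $\Prob^H$ be the probability measure with density $Z(T)H/w_2$.

\begin{lemma}[Capital bound from a test]\label{lem:test}
Let Assumption \ref{ass} hold and $\VF(v)\ge\VFh(w)$. Then every test $\varphi$ satisfies
\[
\Bigl(\frac vw\Bigr)^q\ge1-\frac{w_2}{w}\bigl(1-\E^H[\varphi^q]\bigr).
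\]
\end{lemma}

Let $N$ be a standard normal variable with distribution function $\Phi$. For $a>0$, the function
\[
\Lambda(b,a):=\E\bigl[e^{-a(N-b)^+}\bigr]=\Phi(b)+e^{ab+a^2/2}\,\Phi(-a-b)
\]
increases strictly and continuously in $b$ from $0$ to $1$. For $\Delta>0$ and $s>0$, we can therefore define $b$ and $\beta$ by
\begin{equation}\label{eq:beta}
\Lambda(b-s,Rs)=e^{-\Delta},\qquad\beta(\Delta,s):=\Lambda(b,ks).
\end{equation}
We also set $\beta(\Delta,0):=e^{-q\Delta}$.

\begin{lemma}[Size of $\beta$]\label{lem:beta}
For $\Delta>0$, $s\ge0$ and $x=s+\Phi^{-1}(e^{-\Delta})$, we have $\Phi(x)\le\beta(\Delta,s)\le\Phi(x)^q$.
\end{lemma}

\subsection{Lower bound for general utility functions and floors}

The measure $\Prob^H$ depends on the investor. Nevertheless, the nearest Merton portfolio in \eqref{eq:tau} provides a worst case for each asset. This leads to our main result.

\begin{proposition}[Lower bound on capital]\label{prop:bound}
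Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] If $\VF(v)\ge\VFh(w)$, then
\begin{align}
\Bigl(\frac vw\Bigr)^q&\ge1-\frac{w_2}{w}\sum_{j=1}^n\Bigl(1-\beta\bigl(\delta_jT,\tau_j\sqrt T\bigr)\Bigr)\label{eq:main}\\
&\ge1-\sum_{j=1}^n\Phi\Bigl(-\tau_j\sqrt T-\Phi^{-1}\bigl(e^{-\delta_jT}\bigr)\Bigr).\label{eq:main2}
\end{align}
\item[(ii)] Suppose that $n=1$, the asset is hedgeable, $\tau_1=|\sigma_1-\gamma/R|$, the floors are zero, and the utility functions are $-x^{-k}/k$. Then, for every $T$ and $\delta_1$, the smallest $v$ with $\VF(v)\ge\VFh(w)$ gives equality in \eqref{eq:main}.
\end{enumerate}
\end{proposition}

In the one-dimensional market with $\sigma_F\ge\gamma/R>0$, the largest SVF among all investors who satisfy Assumption \ref{ass} is therefore exactly
\begin{equation}\label{eq:maxSVF}
\beta\bigl(\delta_1T,(\sigma_F-\gamma/R)\sqrt T\bigr)^{-1/q}-1 .
\end{equation}
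It is attained in the UoW problem, where $w_2=w$.

\begin{corollary}[Premia below the threshold]\label{cor:sub}
In the situation of Proposition \ref{prop:bound}(i), let $\delta_j\le\delta$ and $\tau_j\ge\tau>\sqrt{2\delta}$ for all $j$. Then, for every $T$,
\[
1-\frac vw\le\frac{n}{2q}\exp\Bigl(-\frac12\bigl(\tau-\sqrt{2\delta}\bigr)^2T\Bigr).
\]
\end{corollary}

The corollary needs no assumption on correlations. It applies even if all assets can be hedged perfectly, or if their deviations from the Merton portfolio cancel each other. Corollary \ref{cor:one} below shows that the threshold $\delta=\tau^2/2$ cannot be raised.

\subsection{Minimal initial capital}

Inequality \eqref{eq:testbudget} also gives the price of the guarantee alone.

\begin{lemma}[Minimal capital for the UoW problem]\label{lem:min}
Let $d=d_0=n=1$, $\sigma_1=\sigma_F>0$ and $\Vunder>0$. The UoW problem has an admissible strategy if and only if
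\[
v\ge e^{-rT}\,\Vunder\,\Phi\Bigl(\sigma_F\sqrt T+\Phi^{-1}\bigl(e^{-\delta_1T}\bigr)\Bigr).
\]
\end{lemma}

\textbf{Remark.} This amount is strictly smaller than the value $e^{-rT}\Vunder$ stated in Lemma 3.5 of \citet{Hav}. The change of measure in the proof of that lemma omits a normalizing constant. The cost $\psi+\E[Z(T)(\Vunder-\psi F_1(T))^+]$ of the guarantee has derivative $1-e^{\delta_1T}<0$ at $\psi=0$, so a small purchase always lowers it.

\section{Explicit long-horizon formulas for power utility}\label{sec:power}

We now consider the UoW problem with $U_2(x)=-x^{-k}/k$ and $R=k+1>1$. In the decomposition of \citet{Hav}, this is the subproblem that determines the fixed-term position. We fix the market coefficients, $v>0$ and $\Vunder\ge0$, and let $T\to\infty$. The assets need not be hedgeable.

\subsection{Several fixed-term assets with unhedgeable risk}

The volatility and the growth rate of asset $j$ relative to the investor's Merton portfolio are
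\[
u_j=\sigma_j-\gamma/R,\qquad g_j=\delta_j-|u_j|^2/2 .
\]
Let $\Theta$ be the simplex of vectors $\theta=(\theta_0,\dots,\theta_n)\ge0$ with sum $1$, where $\theta_0$ stands for the liquid share. With $u(\theta)=\sum_{j\ge1}\theta_ju_j$, define
\begin{equation}\label{eq:Gamma}
\Gamma(\theta)=\sum_{j=1}^n\theta_jg_j-\frac k2\left(\frac{|\Pi u(\theta)|^2}{1+k\theta_0}+|u(\theta)-\Pi u(\theta)|^2\right),\qquad\Gamma^*=\max_{\theta\in\Theta}\Gamma(\theta).
\end{equation}

\begin{proposition}[Long-horizon solution of the UoW problem]\label{prop:long}
In the setting of this section, $\Gamma$ is concave and the following holds.
\begin{enumerate}
\item[(i)] $\log(1+\SVF)=\Gamma^*T+O(\log T)$ as $T\to\infty$.
\item[(ii)] For each large $T$, take an admissible strategy such that the ratio of its expected utility to $\VF(v)$ tends to $1$. Then every limit point of the initial shares $(X(0),\psi_1,\dots,\psi_n)/v$ maximizes $\Gamma$. In particular, the shares converge if the maximizer is unique.
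\item[(iii)] $\Gamma^*>0$ if and only if $\delta_j>|u_j|^2/2$ for some $j$.
\end{enumerate}
\end{proposition}

Formula \eqref{eq:Gamma} shows what dynamic hedging can achieve under the solvency requirement. It divides the penalty on hedgeable risk by $1+k\theta_0\le R$, but it does not remove that penalty.

The rate $\Gamma^*$ is attained in the proof by a strategy that never observes the unhedgeable risk. Observing it therefore changes $1+\SVF$ by at most a polynomial factor. That strategy splits the capital equally, which shows that the growth rate alone does not identify the optimal shares. Part (ii) needs a separate argument, based on small shifts of the Wiener path.

\subsection{One hedgeable fixed-term asset}

\begin{corollary}[Three regimes]\label{cor:one}
In the setting of Proposition \ref{prop:long}, let $n=1$ and let the asset be hedgeable. Put $\delta=\delta_1$ and $u=|\sigma_1-\gamma/R|$. Then the illiquid share $\psi_1/v$ in part (ii) converges to $\theta^*$, where:
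\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcc}
\toprule
Region & $\Gamma^*$ & $\theta^*$\\
\midrule
$\sqrt{2\delta}\le u$ & $0$ & $0$\\
$u<\sqrt{2\delta}<Ru$ & $\frac{R}{2(R-1)}\bigl(\sqrt{2\delta}-u\bigr)^2$ & $\frac{R}{R-1}\bigl(1-\frac{u}{\sqrt{2\delta}}\bigr)$\\
$\sqrt{2\delta}\ge Ru$ & $\delta-Ru^2/2$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\section{Extension to a growing number of fixed-term assets}\label{sec:many}

A natural way to recover the premium is to diversify. We now determine how many assets this takes.

Fix the liquid market and constants $R>1$, $\tau>0$, $\delta>0$ and $K>1$. Fix also a tolerated annual loss $\varepsilon\in(0,\delta]$ with $\varepsilon<\tau^2/2$. Let $n^{\min}(T)$ be the smallest $n$ for which there are assets \eqref{eq:F} with $\delta_j\le\delta$ and $\tau_j\ge\tau$, in any dimension $d$, and an investor satisfying Assumption \ref{ass} such that
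\begin{equation}\label{eq:target}
1+\SVF\ge Ke^{(\delta-\varepsilon)T}.
\end{equation}
The choice $\varepsilon=\delta$ asks only for a fixed positive SVF.

\begin{proposition}[Number of fixed-term assets]\label{prop:many}
Under these conditions, there are constants $0<C_1\le C_2<\infty$, depending only on $R,\tau,\varepsilon,K$, such that for all large $T$
\[
C_1\le\frac{n^{\min}(T)}{T^{\tau/(2\sqrt{2\varepsilon})}\,\exp\bigl(\frac12(\tau-\sqrt{2\varepsilon})^2T\bigr)}\le C_2 .
\]
The upper bound is achieved in the UoW problem with power utility and $\Vunder=0$, by equal holdings of assets with independent unhedgeable risks.
\end{proposition}

The lower bound is a consequence of \eqref{eq:main2}. Hence that inequality gives the required number of assets correctly up to a constant factor, including the power of $T$.

\section{Numerical illustration}\label{sec:num}

The numbers in this section are rounded values of the formulas above.

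The base case of \citet{Hav} has $T=3$, $r=3\%$, $\gamma=0.2$, $\mu_F=10\%$, $\sigma_F=25\%$, and RRA coefficients $3$ and $2$. Thus, $\delta=2\%$, $R=2$ and $\tau=15\%$. The nominal premium is $e^{0.06}-1\approx6.2\%$. Since $\beta\approx0.9793$, the largest possible SVF in \eqref{eq:maxSVF} is about $4.3\%$. By Lemma \ref{lem:min}, the guarantee $\Vunder=80$ costs $71.46$ rather than $73.11$.

The same market lies in the middle region of Corollary \ref{cor:one}. Over a long horizon, the UoW investor locks up half of her capital and gains $\Gamma^*=0.25\%$ per year, which is one eighth of the premium. For $\mu_F=9\%$ the premium is below $\tau^2/2=1.125\%$, and both SVF and the illiquid share tend to zero.

Finally, consider concentrated private investments with $\tau=80\%$, $\delta=3\%$ and $T=10$. The nominal premium is about $35\%$, but each summand in \eqref{eq:main2} is about $0.00075$. For an investor with RRA at least $2$, one such asset is worth at most about $0.15\%$ of her capital. An SVF of $10\%$ requires more than $60$ of them, whatever their correlations.

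\section{Conclusion}\label{sec:concl}

For lognormal fixed-term assets and RRA at least $R>1$, the capital that can be saved is limited by a Gaussian testing problem between each asset and the nearest Merton portfolio. The resulting bound is attained in a one-asset example and gives the right order for the required number of assets. For power utility of terminal wealth, a concave program describes the long-horizon value and allocation, also under unhedgeable risk.

All our assets mature at the investor's horizon, and the market coefficients are constant. We have not determined the limiting shares for an investor who also consumes, nor the coefficient of $\log T$ in Proposition \ref{prop:long}(i).

\appendix
\section{Proofs for Section \ref{sec:bound}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:test}]
\textit{Step 1.} Let $U$ be one of the utility functions, with floor $\underline x$ and inverse marginal utility $I$. For $z>0$, put $\hat x=\max\{\underline x,I(z)\}$. Then $U'(\hat x)\le z$, with equality if $\hat x>\underline x$. By Assumption \ref{ass}(a), $U'(x)\le z(\hat x/x)^R$ for $x\ge\hat x$, and the reverse inequality holds for $\underline x<x<\hat x$. Integration gives
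\begin{equation}\label{eq:pointwise}
U(x)-U(\hat x)\le\frac{z\hat x}{k}\bigl(1-(x/\hat x)^{-k}\bigr),\qquad x\ge\underline x .
\end{equation}
We apply this with $z=\lambda Z(t)$. In particular, the expected utility of every admissible strategy is well defined in $[-\infty,\infty)$.

\textit{Step 2.} Define a probability measure $\nu$ on the disjoint union of $[0,T]\times\Omega$ and $\Omega$. On the first part it is $w^{-1}Z\hat c\,dt\,d\Prob$, and on the second it is $w^{-1}Z(T)H\,d\Prob$. Extend $\varphi$ by $1$ to the first part.

For $\eta>0$, take an admissible strategy with capital $v$ and expected utility at least $\VFh(w)-\eta$. Let $y=c/\hat c$ on the first part and $y=V(T)/H$ on the second. Inequalities \eqref{eq:pointwise} and \eqref{eq:testbudget} give
\[
\int y^{-k}\,d\nu\le1+\frac{k\eta}{\lambda w},\qquad\int\varphi y\,d\nu\le\frac vw .
\]
Since $q+1/R=1$ and $qR=k$, H\"older's inequality yields
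\[
\frac{w_1+w_2\E^H[\varphi^q]}{w}=\int(\varphi y)^qy^{-q}\,d\nu\le\Bigl(\frac vw\Bigr)^q\Bigl(1+\frac{k\eta}{\lambda w}\Bigr)^{1/R}.
\]
The claim follows as $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:beta}]
For $s=0$ we have $\Phi(x)=e^{-\Delta}$, and the claim is clear. For $s>0$, let $b$ be given by \eqref{eq:beta} and put
\begin{equation}\label{eq:f}
f(y)=e^{-Rs(y-b)^+},\qquad L=e^{s(N-b)} .
\end{equation}
Then $f(N)=\min\{1,L^{-R}\}$, $\E[f(N+s)]=e^{-\Delta}$ and $\E[f(N)^q]=\beta(\Delta,s)$.

Let $\chi=\ind_{\{N\le x\}}$. Weighting by $L$ shifts the mean of $N$ to $s$, and $\Phi(x-s)=e^{-\Delta}$. Hence $\E[L\chi]=\E[Lf(N)]$. The value $f(N)$ maximizes $p\mapsto p^q-qLp$ on $[0,1]$. Comparing it with $p=\chi$ and taking expectations, we get $\beta(\Delta,s)\ge\Phi(x)$.

Moreover, $(\chi-f(N))(e^{s(x-b)}-L)\ge0$, so $\E[f(N)]\le\Phi(x)$. Jensen's inequality gives the upper bound.
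\end{proof}

In the remaining proofs, $\Prob_\sigma$ for $\sigma\in\R^d$ denotes the probability measure with density proportional to $Z(T)e^{\sigma\cdot W(T)}$. Under it, $W(T)$ is Gaussian with mean $(\sigma-\gamma)T$ and covariance $T$ times the identity. The density of $\Prob_{\sigma_j}$ is $e^{-\delta_jT}Z(T)F_j(T)$.

\begin{proof}[Proof of Proposition \ref{prop:bound}]
\textit{Step 1.} By \eqref{eq:bench}, $H=h(\gamma\cdot W(T))$, where $h(y)=\max\{\Vunder,I_2(\lambda'e^{-y})\}$ for some $\lambda'>0$. The function $x(y)=I_2(\lambda'e^{-y})$ is increasing, and $\lambda'e^{-y}x(y)^R=x(y)^RU_2'(x(y))$ is non-increasing. Consequently,
\begin{equation}\label{eq:mono}
h(y)\text{ is non-decreasing}\quad\text{and}\quad e^{-y/R}h(y)\text{ is non-increasing}.
\end{equation}

\textit{Step 2.} Fix $j$ and write $\Delta=\delta_jT$ and $s=\tau_j\sqrt T$. We construct $\varphi_j\in[0,1]$ with
\begin{equation}\label{eq:phij}
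\E[\varphi_jZ(T)F_j(T)]=1,\qquad\E^H[\varphi_j^q]\ge\beta(\Delta,s).
\end{equation}
If $s=0$, take $\varphi_j=e^{-\Delta}$. Otherwise, let $a$ attain the minimum in \eqref{eq:tau}, and put
\[
\mathbf e=\frac{\sigma_j-a\gamma}{\tau_j},\qquad N=\frac{\mathbf e\cdot(W(T)-(a-1)\gamma T)}{\sqrt T},\qquad\varphi_j=f(N),
\]
with $f$ from \eqref{eq:f}. The variable $N$ is standard normal under $\Prob_{a\gamma}$. Under $\Prob_{\sigma_j}$ it is normal with mean $s$ and variance $1$, which proves the first part of \eqref{eq:phij}.

The density of $\Prob^H$ with respect to $\Prob_{a\gamma}$ is $D(\gamma\cdot W(T))$, where $D(y)$ is a constant multiple of $e^{-ay}h(y)$. Let
\[
m(y)=\E_{a\gamma}\bigl[f(N)^q\mid\gamma\cdot W(T)=y\bigr].
\]
Under $\Prob_{a\gamma}$, the variables $N$ and $\gamma\cdot W(T)$ are jointly Gaussian with covariance $\sqrt T\,\mathbf e\cdot\gamma$. Since $f$ is non-increasing, there are three cases.
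\begin{itemize}
\item If $\mathbf e\cdot\gamma>0$, minimality forces $a=1/R$. Then $m$ and, by \eqref{eq:mono}, $D$ are non-increasing.
\item If $\mathbf e\cdot\gamma<0$, minimality forces $a=0$. Then $m$ and $D$ are non-decreasing.
\item If $\mathbf e\cdot\gamma=0$, then $m$ is constant.
\end{itemize}
Two functions of one random variable that are monotone in the same direction have non-negative covariance. In each case, therefore,
\[
\E^H[\varphi_j^q]=\E_{a\gamma}[Dm]\ge\E_{a\gamma}[D]\,\E_{a\gamma}[m]=\beta(\Delta,s).
\]

\textit{Step 3.} The variable $\varphi=\min_j\varphi_j$ is a test, and $1-\varphi^q\le\sum_j(1-\varphi_j^q)$. Lemma \ref{lem:test} gives \eqref{eq:main}. Lemma \ref{lem:beta} and $w_2\le w$ give \eqref{eq:main2}.

\textit{Step 4.} We prove (ii) with a payoff of the form found by \citet{DS}. Now $H$ is proportional to $Z(T)^{-1/R}$, so $\Prob^H=\Prob_{\gamma/R}$. Put $G=w_2F_1(T)/H$ and $\beta=\beta(\Delta,s)$.

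If $s>0$, then $G=e^{\Delta-s^2/2+sN}$, and we take $L$ from \eqref{eq:f}. If $s=0$, then $G=e^\Delta$, and we take $L=e^{\Delta/R}$. In both cases $L=tG$ for a constant $t>0$, and
\[
\varphi_1=\min\{1,L^{-R}\},\qquad\E^H[\varphi_1G]=1,\qquad\E^H\bigl[\max\{1,L\}^{-k}\bigr]=\beta .
\]
It follows that
\[
t+\E^H[(1-L)^+]=\E^H\bigl[\varphi_1L+\varphi_1(1-L)^+\bigr]=\E^H\bigl[\varphi_1\max\{1,L\}\bigr]=\beta .
\]

For $\alpha>0$, buy $\alpha w_2t$ units of the asset, consume $\alpha\hat c$, and replicate $X(T)=\alpha H(1-L)^+$. Replication is possible because the asset is hedgeable. This strategy costs $\alpha(w_1+w_2\beta)$ and gives $V(T)=\alpha H\max\{1,L\}$.

Since $U(x)=-xU'(x)/k$, its expected utility is $-\lambda\alpha^{-k}(w_1+w_2\beta)/k$, whereas $\VFh(w)=-\lambda w/k$. The two agree for $\alpha^k=(w_1+w_2\beta)/w$. The cost is then $v=\alpha^Rw$, and $(v/w)^q=\alpha^k$ is the right-hand side of \eqref{eq:main}.
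\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sub}]
We use $\Phi(-y)\le\frac12e^{-y^2/2}$ for $y\ge0$. It first gives $\Phi^{-1}(e^{-\delta T})\ge-\sqrt{2\delta T}$. It then shows that each summand in \eqref{eq:main2} is at most $\frac12\exp(-(\tau-\sqrt{2\delta})^2T/2)$. Finally, concavity gives $(v/w)^q\le1-q(1-v/w)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:min}]
Let $x=\sigma_F\sqrt T+\Phi^{-1}(e^{-\delta_1T})$, $N=(W(T)+\gamma T)/\sqrt T$ and $\chi=\ind_{\{N\le x\}}$. Using $\Prob_0$ and $\Prob_{\sigma_F}$, we find $\E[\chi Z(T)]=e^{-rT}\Phi(x)$ and $\E[\chi Z(T)F_1(T)]=1$. Thus $\chi$ is a test, and \eqref{eq:testbudget} shows that $v\ge e^{-rT}\Vunder\Phi(x)$ is necessary.

Conversely, choose $\psi$ such that $\{\psi F_1(T)\le\Vunder\}=\{N\le x\}$. Buying $\psi$ units and replicating the shortfall costs
\[
\psi+\E\bigl[\chi Z(T)(\Vunder-\psi F_1(T))\bigr]=e^{-rT}\Vunder\Phi(x).\qedhere
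\]
\end{proof}

\section{Proofs for Section \ref{sec:power}}\label{app:B}

\begin{proof}[Proof of Proposition \ref{prop:long}]
Throughout, $T$ is large. The letter $C$ denotes constants that depend only on the market and on $R$, and it may change from line to line.

\textit{Step 1 (change of num\'eraire).} Let $M$ be the Merton portfolio with $M(0)=1$ and exposure $M\gamma/R$, so that $M(T)=Z(T)^{-1/R}/\E[Z(T)^q]$. Put $\Ph=\Prob_{\gamma/R}$. Its density is $Z(T)M(T)$, which is proportional to $M(T)^{-k}$. The process $B(t)=W(t)+q\gamma t$ is a Wiener process under $\Ph$, and
\[
G_j:=F_j(T)/M(T)=\exp\bigl(g_jT+u_j\cdot B(T)\bigr).
\]
By It\^o's formula, the processes $X/M$, where $X\ge0$ is a liquid wealth without consumption, are exactly the non-negative processes
\begin{equation}\label{eq:liquid}
\theta_0+\int_0^t\xi\cdot dB,\qquad\xi=\Pi\xi .
\end{equation}

A \textit{payoff} is a sum $Y=Y_0+\dots+Y_n$, where $Y_0$ is the terminal value of such a process and $Y_j=\theta_jG_j$ with $\theta_j\ge0$ for $j\ge1$. Its \textit{price} is $\theta_0+\dots+\theta_n$. Let $\LT\le1$ be the infimum of $\Eh[Y^{-k}]$ over payoffs of price $1$. By scaling,
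\begin{equation}\label{eq:scaling}
\Eh[Y^{-k}]\ge p^{-k}\LT\quad\text{for every payoff of price }p .
\end{equation}

For $\Vunder=0$, we have $\VF(v)=\LT\VFh(v)$ and $\VFh(w)=w^{-k}\VFh(1)$. Hence $1+\SVF=\LT^{-1/k}$. For $\Vunder>0$, the guarantee can be bought in the bank account for $p_T=e^{-rT}\Vunder\to0$. Each value function at capital $x>p_T$ therefore lies between its unconstrained values at $x-p_T$ and at $x$. The equation $\VF(v)=\VFh(w)$ then gives $(v-p_T)\LT^{-1/k}\le w\le p_T+v\LT^{-1/k}$, so
\begin{equation}\label{eq:SVFL}
1+\SVF=(1+o(1))\,\LT^{-1/k}.
\end{equation}
For the same reason, the strategies in (ii) give payoffs $Y=V(T)/(vM(T))$ of price $1$ with
\begin{equation}\label{eq:nearopt}
\Eh[Y^{-k}]\le(1+o(1))\,\LT .
\end{equation}

\textit{Step 2 (a finite-dimensional problem).} For $z\in\R^d$, define
\[
\ell_0(z)=\tfrac12|\Pi z|^2,\qquad\ell_j(z)=g_j+u_j\cdot z\quad(j\ge1),\qquad\Psi(z)=\frac{|z|^2}{2k}+\max_{0\le j\le n}\ell_j(z).
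\]
The function $\Psi$ is strongly convex. Its minimizer $z^*$ satisfies
\begin{equation}\label{eq:strong}
\Psi(z)\ge\Psi(z^*)+|z-z^*|^2/(2k).
\end{equation}
Put $\ell^*=\max_j\ell_j(z^*)$, $J=\{j:\ell_j(z^*)=\ell^*\}$ and $\kappa_j=z^*/k+\nabla\ell_j(z^*)$. Completing the square shows that, for $\theta\in\Theta$,
\begin{equation}\label{eq:dual}
\Gamma(\theta)=\min_z\Bigl\{\frac{|z|^2}{2k}+\sum_{j=0}^n\theta_j\ell_j(z)\Bigr\}\le\Psi(z^*).
\end{equation}
In particular, $\Gamma$ is concave. Suppose that $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:KKT}
\theta_j=0\ \text{ for }j\notin J,\qquad\sum_j\theta_j\kappa_j=0 .
\end{equation}
Then $z^*$ attains the minimum in \eqref{eq:dual}, and $\Gamma(\theta)=\Psi(z^*)$. Such a $\theta$ exists because $0\in\partial\Psi(z^*)=\operatorname{conv}\{\kappa_j:j\in J\}$. Consequently,
\[
k\Gamma^*=k\Psi(z^*)=|z^*|^2/2+k\ell^*,
\]
and every solution of \eqref{eq:KKT} in $\Theta$ maximizes $\Gamma$.

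\textit{Step 3 (upper bound on $\LT$).} Put $\zeta=B(T)/T$ and
\[
A_0=(1+T)^{-d_0/2}\exp\Bigl(\frac{|\Pi B(T)|^2}{2(1+T)}\Bigr),\qquad A=\frac{A_0+G_1+\dots+G_n}{n+1}.
\]
The variable $A_0$ depends only on $\Pi B$ and has $\Ph$-mean $1$. By martingale representation, $A$ is a payoff of price $1$. Since $T^2/(1+T)\ge T-1$,
\begin{equation}\label{eq:Alower}
A\ge T^{-C}\exp\Bigl(T\max_j\ell_j(\zeta)-|\zeta|^2/2\Bigr).
\end{equation}
The density of $\zeta$ is $(T/2\pi)^{d/2}e^{-T|z|^2/2}$. By \eqref{eq:strong}, for $a\ge0$ and a Borel set $E\subset\R^d$,
\[
\Eh\bigl[A^{-k}e^{a|\zeta-z^*|}\ind_{\{\zeta\in E\}}\bigr]\le T^Ce^{-k\Gamma^*T}\int_Ee^{k|z|^2/2+a|z-z^*|-T|z-z^*|^2/2}\,dz .
\]
Taking $a=0$ and $E=\R^d$ gives $\LT\le T^Ce^{-k\Gamma^*T}$. Write $D_\rho=\{|\zeta-z^*|\le\rho\}$. For fixed $a\ge0$ and $\rho>0$, we also obtain
\begin{equation}\label{eq:tail}
\Eh\bigl[A^{-k}e^{a|\zeta-z^*|}\ind_{D_\rho^c}\bigr]=O\bigl(T^Ce^{-k\Gamma^*T-\rho^2T/4}\bigr).
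\end{equation}

\textit{Step 4 (lower bound on $\LT$).} Let $Y$ be any payoff of price $1$. We claim that, for all $\rho>0$,
\begin{equation}\label{eq:local}
\Eh[Y_j\ind_{D_\rho}]\le\exp\Bigl(T\bigl(\ell_j(z^*)-|z^*|^2/2+C\rho\bigr)\Bigr),\qquad j=0,\dots,n .
\end{equation}
For $b=z^*$ and for $b=z^*-\Pi z^*$, we have $b\cdot z^*=|b|^2$. In both cases,
\[
\mathcal E_b:=e^{b\cdot B(T)-|b|^2T/2}\ge e^{T(|b|^2/2-|b|\rho)}\quad\text{on }D_\rho .
\]
The first choice and $\Eh[\mathcal E_b]=1$ give $\Ph(D_\rho)\le e^{-T(|z^*|^2/2-|z^*|\rho)}$. Since $G_j=e^{T\ell_j(\zeta)}$, this proves \eqref{eq:local} for $j\ge1$.

For the second choice, $\Pi b=0$. The product of \eqref{eq:liquid} and $e^{b\cdot B(t)-|b|^2t/2}$ is then a non-negative local martingale, so $\Eh[Y_0\mathcal E_b]\le1$. Since $|b|^2/2=|z^*|^2/2-\ell_0(z^*)$, this proves \eqref{eq:local} for $j=0$.

Now take $\rho=1/T$. The density of $\zeta$ gives $\Ph(D_\rho)\ge T^{-C}e^{-T|z^*|^2/2}$. Jensen's inequality on $D_\rho$ and \eqref{eq:local} yield
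\[
\Eh[Y^{-k}]\ge\Ph(D_\rho)^{k+1}\,\Eh[Y\ind_{D_\rho}]^{-k}\ge T^{-C}e^{-T(|z^*|^2/2+k\ell^*)}.
\]
Together with Step 3, this shows that
\begin{equation}\label{eq:twosided}
T^{-C}e^{-k\Gamma^*T}\le\LT\le T^Ce^{-k\Gamma^*T}.
\end{equation}
Part (i) follows from \eqref{eq:SVFL}.

\textit{Step 5 (shifting the path).} For $h\in\R^d$, let $S_h$ add $th/T$ to the path at time $t$. By the Cameron--Martin theorem, $S_h$ preserves null sets, and every random variable $f\ge0$ satisfies
\begin{equation}\label{eq:CM}
\Eh[f\circ S_h]=\Eh\bigl[f\,e^{h\cdot\zeta-|h|^2/(2T)}\bigr].
\end{equation}
Given a payoff $Y$ with component prices $\theta_j$, define
\[
Y^h=e^{\kappa_0\cdot h}\,(Y_0\circ S_h)\,e^{-\Pi h\cdot\zeta-|\Pi h|^2/(2T)}+\sum_{j=1}^ne^{\kappa_j\cdot h}\,Y_j .
\]
The shifted process \eqref{eq:liquid} equals $\theta_0+\int_0^t(\xi\circ S_h)\cdot(dB+\Pi h\,ds/T)$. Multiply it by $\exp(-\Pi h\cdot B(t)/T-|\Pi h|^2t/(2T^2))$. The drift cancels in the product rule, and the product is again a non-negative process of the form \eqref{eq:liquid} that starts at $\theta_0$. Hence $Y^h$ is a payoff of price $\sum_{j=0}^n\theta_je^{\kappa_j\cdot h}$.

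We have $\zeta\circ S_{-h}=\zeta-h/T$ and $G_j\circ S_{-h}=e^{-u_j\cdot h}G_j$. Also, $\kappa_0=z^*/k+\Pi z^*$ and $\kappa_j=z^*/k+u_j$ for $j\ge1$. Therefore,
\[
Y^h\circ S_{-h}=e^{z^*\cdot h/k}\Bigl(Y_0\,e^{\Pi h\cdot(z^*-\zeta)+|\Pi h|^2/(2T)}+\sum_{j=1}^nY_j\Bigr)\ge e^{z^*\cdot h/k-|h||\zeta-z^*|}\,Y .
\]
Applying \eqref{eq:CM} to $f=(Y^h\circ S_{-h})^{-k}$ gives
\begin{equation}\label{eq:shift}
\Eh\bigl[(Y^h)^{-k}\bigr]\le\Eh\bigl[Y^{-k}e^{R|h||\zeta-z^*|}\bigr].
\end{equation}

\textit{Step 6 (the initial shares).} Let $Y$ be payoffs of price $1$ that satisfy \eqref{eq:nearopt}. Suppose that their component prices $\theta^T$ converge to $\theta$ along a sequence of horizons. Fix $h\in\R^d$ and $\eta,\rho\in(0,1)$, and put
\[
\widetilde Y=\sum_{j\in J}Y_j+\eta A,\qquad Y^-=\sum_{j\notin J}Y_j,\qquad E_T=D_\rho\cap\{Y^->\eta A\}.
\]
Choose $\epsilon_0>0$ such that $\ell_j(z^*)\le\ell^*-\epsilon_0$ for all $j\notin J$. By \eqref{eq:Alower}, $A\ge T^{-C}e^{T(\ell^*-C\rho)}$ on $D_\rho$. With \eqref{eq:local}, this gives
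\begin{equation}\label{eq:bad}
\Eh[A^{-k}\ind_{E_T}]\le\eta^{-1}\Eh[A^{-k-1}Y^-\ind_{D_\rho}]\le\eta^{-1}T^Ce^{-k\Gamma^*T-(\epsilon_0-C\rho)T}.
\end{equation}
Take $\rho$ so small that $C\rho<\epsilon_0$. By \eqref{eq:twosided}, the quantities \eqref{eq:tail} and \eqref{eq:bad} are both $o(\LT)$.

We have $\widetilde Y\ge Y$ on $D_\rho\setminus E_T$ and $\widetilde Y\ge\eta A$ everywhere. Applying \eqref{eq:shift} to $\widetilde Y$ therefore gives
\[
\Eh\bigl[(\widetilde Y^h)^{-k}\bigr]\le e^{R|h|\rho}\,\Eh[Y^{-k}]+o(\LT)\le\bigl(e^{R|h|\rho}+o(1)\bigr)\LT .
\]
By \eqref{eq:scaling}, the price of $\widetilde Y^h$ satisfies
\[
\sum_{j\in J}\theta_j^Te^{\kappa_j\cdot h}+\frac{\eta}{n+1}\sum_{j=0}^ne^{\kappa_j\cdot h}\ge e^{-R|h|\rho/k}-o(1).
\]
Let $T\to\infty$ along the sequence, and then let $\eta,\rho\downarrow0$. We obtain
\[
\sum_{j\in J}\theta_je^{\kappa_j\cdot h}\ge1\qquad\text{for all }h\in\R^d .
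\]
At $h=0$, this shows that $\theta$ is supported on $J$. The left-hand side is then minimal at $h=0$, so its gradient $\sum_j\theta_j\kappa_j$ vanishes there. Thus \eqref{eq:KKT} holds, which proves (ii).

\textit{Step 7 (the threshold).} If all $g_j\le0$, then $\Gamma\le0=\Gamma(1,0,\dots,0)$. If $g_j>0$, the choice $\theta_j=t$, $\theta_0=1-t$ gives $\Gamma(\theta)=tg_j-O(t^2)$, which is positive for small $t$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
For $t\in[0,1]$, formula \eqref{eq:Gamma} becomes
\[
\Gamma(1-t,t)=t\delta-\frac{Ru^2t}{2(R-kt)},\qquad\frac{d}{dt}\Gamma(1-t,t)=\delta-\frac{R^2u^2}{2(R-kt)^2}.
\]
If $u=0$, the unique maximizer is $t=1$. If $u>0$, the derivative decreases strictly from $\delta-u^2/2$ to $\delta-R^2u^2/2$. The maximizer is again unique, and an interior maximizer solves $R-kt=Ru/\sqrt{2\delta}$. Substitution gives the table.
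\end{proof}

\section{Proof for Section \ref{sec:many}}\label{app:C}

\begin{proof}[Proof of Proposition \ref{prop:many}]
\textit{Step 1 (Gaussian asymptotics).} Put
\[
\alpha=\sqrt{2\varepsilon}<\tau,\qquad s=\tau\sqrt T,\qquad y=-\Phi^{-1}(e^{-\varepsilon T}),\qquad x=s-y .
\]
We write $\asymp$ when the ratio of two quantities stays between positive constants for large $T$. The relation $\Phi(-y)\sim\Phi'(y)/y$ gives $y^2=\alpha^2T-\log T+O(1)$. Hence
\[
x=(\tau-\alpha)\sqrt T+\frac{\log T}{2\alpha\sqrt T}+O(T^{-1/2}),
\]
and therefore
\begin{equation}\label{eq:nstar}
\frac1{\Phi(-x)}\asymp\frac{\sqrt T}{\Phi'(x)}\asymp T^{\tau/(2\alpha)}e^{(\tau-\alpha)^2T/2}.
\end{equation}

\textit{Step 2 (lower bound).} Suppose that \eqref{eq:target} holds with $n$ assets. Replace each $F_j(T)$ by $e^{(\varepsilon-\delta_j)T}F_j(T)$. The new assets have premium $\varepsilon$ and the same tracking errors. Every consumption stream and terminal wealth that was available with capital $v$ is now available with capital at most $ve^{(\delta-\varepsilon)T}\le w/K$. Inequality \eqref{eq:main2} in the new market gives $K^{-q}\ge1-n\Phi(-x)$, that is,
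\[
n\ge\frac{1-K^{-q}}{\Phi(-x)}.
\]
The lower bound follows from \eqref{eq:nstar}.

\textit{Step 3 (example).} For a constant $t>0$ to be chosen, let
\[
b=x+t/\sqrt T,\qquad n=\lceil2ks/\Phi'(b)\rceil .
\]
Since $\Phi'(b)\sim e^{-t(\tau-\alpha)}\Phi'(x)$, the number $n$ has the order \eqref{eq:nstar}.

Take $d=d_0+n$, $\delta_j=\delta$ and $\sigma_j=\gamma/R+\tau\mathbf e_{d_0+j}$, where $\mathbf e_i$ is the $i$-th coordinate vector. Then $\tau_j=\tau$. Consider the UoW problem with $U_2(x)=-x^{-k}/k$ and $\Vunder=0$, and buy $v/n$ units of each asset. In the notation of Appendix \ref{app:B}, $G_j=e^{\delta T-s^2/2+sN_j}$, where the $N_j$ are independent and standard normal under $\Ph$.

Let $N^*=\max_jN_j$. Since $\log\Phi$ is concave, for $a\ge0$ we have
\[
\log\Phi(b-a)\le\log\Phi(b)-a\,\Phi'(b)/\Phi(b)\le-a\,\Phi'(b).
\]
Thus $\Ph(N^*\le b-a)\le e^{-2ksa}$, and
\[
\Eh\bigl[e^{ks(b-N^*)}\bigr]\le1+\int_0^\infty ks\,e^{ksa}e^{-2ksa}\,da=2 .
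\]
The payoff of the strategy is at least $\max_jG_j/n$. The identity $1+\SVF=\LT^{-1/k}$ from Step 1 of Appendix \ref{app:B} holds for every $n$ and $T$. It gives
\[
1+\SVF\ge\frac{2^{-1/k}}{n}\,e^{\delta T-s^2/2+sb}=2^{-1/k}e^{\delta T}\,\frac{\Phi'(s-b)}{n\,\Phi'(b)} .
\]
Here $n\Phi'(b)\sim2k\tau\sqrt T$ and $\Phi'(s-b)=\Phi'(y-t/\sqrt T)\sim e^{\alpha t}\alpha\sqrt T\,e^{-\varepsilon T}$. Consequently,
\[
1+\SVF\ge(1+o(1))\,\frac{2^{-1/k}\alpha\,e^{\alpha t}}{2k\tau}\,e^{(\delta-\varepsilon)T}.
\]
Choose $t$ such that the constant exceeds $K$. Then \eqref{eq:target} holds for all large $T$.
\end{proof}

\end{document}
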